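# Rounds vs Queries Trade-off for Noisy DNF Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds a noisy parallel decision tree needs in order to evaluate every $k$-DNF on $n$ variables with $o(n\log n)$ queries. For each fixed $k$ the answer is $\lfloor\log_2(k+1)\rfloor+1$, and with that many rounds the optimal number of queries is $\Theta(n\log\log n)$. We also show that $O(n)$ queries suffice in $O(\log^* n)$ rounds. The full trade-off between rounds and queries for 2-DNFs is the same as for OR; for 3-DNFs it is not.

## 1 Introduction

When every query may be answered wrongly, any function of $n$ bits can be computed in one round by asking for each bit $O(\log n)$ times. Much of the work on noisy decision trees asks when this repetition can be avoided [8, 15, 13, 11, 12]. The known savings rely on adaptivity. In this paper we ask how much adaptivity is needed for the *$k$-DNFs*, the disjunctions of terms with at most $k$ literals each. By negation, our results also hold for $k$-CNFs.

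### 1.1 Few Rounds

We use the random noise model of Feige et al. [8], in which answers are flipped independently with a fixed probability $\varepsilon\in(0,1/2)$. An algorithm submits a batch of queries in each round. Let $Q_k(n,r)$ be the number of queries needed in $r$ rounds for the hardest $k$-DNF on $n$ variables.

The case $k=1$ is OR. Newman [14] computed it with $O(n)$ queries in $O(\log^* n)$ rounds. Goyal and Saks [10] proved this optimal, and showed that the $r$-round complexity of OR is of order $n\log^{(r)}n$. For larger $k$, Kenyon and King [13] gave a sequential algorithm with $O(n\log k)$ queries. Later work on rounds has concentrated on maximum, selection and ranking [4, 1, 3, 7]. To our knowledge, nothing was known about $Q_k(n,r)$ for small $r$ and $k\ge2$ beyond plain repetition and the lower bound inherited from OR.

For OR, two rounds already beat repetition. How many does it take for width $k$? Throughout the paper let
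$$d=\lfloor\log_2(k+1)\rfloor .$$

**THEOREM 1.1.** *For every fixed $k\ge1$,*
$$Q_k(n,r)=\Theta(n\log n)\quad\text{for }1\le r\le d,\qquad Q_k(n,d+1)=\Theta(n\log\log n).$$

Thus widths 1 and 2 take two rounds, widths 3 to 6 take three, widths 7 to 14 take four, and so on. The lower bounds are the first two cases of the next theorem, which says that width can delay the whole trade-off for OR by $d-1$ rounds.

**THEOREM 1.2.** *For every fixed $k$ there is $c>0$ with the following property. For all large $n$ there is a monotone $k$-DNF on $n$ variables such that, for every $1\le j<\log^* n$, any randomized algorithm computing it in $j+d-1$ rounds makes at least $cn\log^{(j)}n$ queries.*

The delay comes from terms of the form $x_i\wedge y_{i'}\wedge z_{h(i,i')}$. As long as noise leaves many candidates for $i$ and for $i'$, almost any entry of the table $z$ may be the relevant one, so the table has to wait. Nesting this construction adds a round each time the width doubles.

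The harder part of Theorem 1.1 is that no formula can do worse. We use small, accurately read random samples to give an arbitrary $k$-DNF an acyclic dependency structure. In this structure, a literal has to wait only if it depends on two unresolved literals with disjoint ancestries.

### 1.2 Many Rounds

With more rounds the number of queries becomes linear. In the next theorem $k$ may grow with $n$, and the hidden constant depends only on $\varepsilon$.

**THEOREM 1.3.** *Let $1\le j<\log^* n$. Every $k$-DNF has a deterministic algorithm with $O(n(\log^{(j)}n+\log k))$ queries and $1+k(j-1)$ rounds. For $k=2$, $j$ rounds suffice.*

So the query bound of Kenyon and King can be attained in $k\log^* n$ rounds. For example, one can decide whether a graph contains a fixed subgraph in $O(\log^* n)$ rounds, with a constant average number of queries per pair of vertices. Theorems 1.2 and 1.3 also give $Q_2(n,r)=\Theta(n\log^{(r)}n)$ for all $r<\log^* n$. For $k\ge3$ and $r\ge d+2$ our bounds do not match.

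Section 2 fixes notation. Section 3 proves the covering lemma, from which Section 4 derives the algorithm of Theorem 1.1. Sections 5 and 6 prove Theorems 1.2 and 1.3, and Section 7 lists what remains open.

## 2 Preliminaries

Algorithms must be correct with probability at least $2/3$ on every input. Queries and rounds are counted in the worst case. Logarithms are to base 2, $\log^{(j)}$ is the $j$-fold logarithm, and $\log^* n$ is the least $j$ with $\log^{(j)}n\le1$. We assume that no term is empty.

A *test of strength $t$* of a literal takes the majority of $O(t)$ new queries, and errs with probability at most $2^{-t}$. To *certify* a literal is to test it with strength $3\log n$. The algorithm of Section 4 makes $O(n)$ certifications, so at a cost of $o(1)$ in the error probability we treat them as exact.

The following conventions apply to Sections 3 and 4. Take $k$ disjoint copies of the set of literals, one for each *coordinate* in $[k]$, and call their members *elements*. The input makes each element true or false. By repeating literals, write each term as a tuple with one element per coordinate. A *tuple on $B\subseteq[k]$* has one element for each coordinate in $B$, and $T_B$ is the projection of $T$ to $B$. We write $K+g$ for $K\cup\{g\}$. A quantity is *polylog* if it is at most $(\log n)^c$ for some $c$ depending only on $k$.

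A *sample* contains each element independently with probability $p$, where $1/p$ is polylog. All its elements are certified. It is *fresh* if it has not yet influenced the computation.

**LEMMA 2.1.** *Let $H$ be a known set of tuples on $B\ne\emptyset$. Let $H'$ consist of its tuples with prescribed truth values on some of the coordinates. Suppose each element lies in at most $\Delta$ tuples of $H'$. Then a fresh sample gives an estimate $X$ such that, with probability $1-n^{-\omega(1)}$,*
$$\big|X-|H'|\big|\le |H'|/10+k\Delta p^{-k}\log^2n .$$

*Proof.* Let $X$ be $p^{-|B|}$ times the number of tuples of $H'$ contained in the sample. By greedy coloring, split $H'$ into at most $k\Delta$ classes of pairwise disjoint tuples. The number of sampled tuples in a class is binomial. By the Chernoff bound, it differs from its mean $\mu$ by more than $\mu/10+\log^2n$ with probability $e^{-\Omega(\log^2n)}$. Sum over the classes. ∎

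We make polynomially many estimates, and the degree hypothesis for each follows from the accuracy of the earlier ones. So all are accurate with probability $1-o(1)$, and we assume this in Sections 3 and 4.

## 3 The covering lemma

In this section all tuples are built from a set of elements of which at most $s$ are false, where $s\ge1$ is known. The parameter $D$ below is polylog and does not depend on $s$. It is taken large enough for the proofs of this section.

**DEFINITION 3.1.** *Let $g\notin K$. A tuple on $K+g$ is* armed *if its entries in $K$ are true. It is a* miss *if it is armed and its entry at $g$ is false. A* rule for $g$ *is a pair $(K,R)$, where $R$ is a set of tuples on $K+g$ and*

- *if $K=\emptyset$, then $|R|\le Ds$;*
- *if $K\neq\emptyset$, then every element lies in at most $D$ armed tuples of $R$.*

*The rule* covers *a tuple $T$ if $T_{K+g}\in R$.*

Once the truth values on $K$ are known, a rule with $K\ne\emptyset$ lets any one entry of an armed tuple determine the others, up to $D$ choices. The next lemma finds rules before those truth values are known.

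**LEMMA 3.1.** *(Covering) Fix $\delta\in(0,1)$. Given a set $H$ of tuples on $K+g$ with weights in $[n^{-2k},n^{2k}]$, we can use $O(\log^{2k}n)$ samples to find $O(\log^{2k}n)$ rules $(K',R)$ for $g$, with $K'\subseteq K$, such that*
$$\text{weight of the uncovered misses}\ \le\ \delta\cdot\text{weight of the armed tuples}.$$

The proof splits the tuples by degrees, in the spirit of Füredi's delta-system method [9]. It also uses a reweighting loop in the spirit of Clarkson [6].

*Proof.* We use induction on $|K|$. If $K=\emptyset$, let $w$ be the total weight, and let $R$ consist of the elements of weight at least $\delta w/s$. Then $|R|\le s/\delta$, and the false elements outside $R$ weigh at most $\delta w$.

Let $K\neq\emptyset$. Split $H$ into $O(\log n)$ parts within which weights differ by a factor of at most 2. After halving $\delta$, it is enough to treat each part with unit weights.

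For a tuple $\beta$ on $B\subseteq K+g$, its *link* is the set of tuples on $(K+g)\setminus B$ that extend $\beta$ to a member of $H$. Let $\deg(\beta)$ count the tuples of the link that are true on $K\setminus B$. This number does not depend on whether $\beta$ itself is true.

We process the nonempty proper subsets $B$ of $K+g$ in order of decreasing size. At each step we remove tuples from $H$ so that all tuples on $B$ are left with polylog degree. Tuples on $K+g$ have degree at most 1, and removals never increase a degree.

When $B$ is reached, all tuples on larger sets have polylog degree. Hence each element lies in polylog many of the tuples counted by $\deg(\beta)$. Lemma 2.1 gives estimates $X(\beta)$ with error at most $\deg(\beta)/10+E$, where $E\ge 1$ is a known polylog quantity. Call $\beta$ *popular* if $X(\beta)\ge100E/\delta$. An unpopular $\beta$ has degree at most $200E/\delta$, and a popular one satisfies
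$$X(\beta)/2\le\deg(\beta)\le2X(\beta).$$
Move all tuples with a popular projection to $B$ from $H$ to a set $H^B$.

At the end every single element has polylog degree, so what is left of $H$ forms a rule $(K,H)$. We output it. It remains to cover the misses of each $H^B$, leaving at most $\delta$ times as many as $H^B$ has armed tuples. Links and degrees now refer to $H^B$.

*Case 1: $g\in B$.* Regard a popular $\beta$ as a tuple on $(B\setminus\{g\})+g$. It has $\deg(\beta)$ armed extensions if it is armed, and none otherwise. These extensions are misses exactly when $\beta$ is a miss. Since $B\setminus\{g\}$ is a proper subset of $K$, we can apply the induction hypothesis to the popular tuples, with weights $X(\beta)$ and parameter $\delta/4$. The resulting rules suffice.

*Case 2: $g\notin B$.* The link of a popular $\beta$ is a set of tuples on $(K\setminus B)+g$, of which $\deg(\beta)$ are armed. Let $\operatorname{miss}(\beta)$ count its misses that are not yet covered. We will achieve $\operatorname{miss}(\beta)\le\delta\deg(\beta)$ for every popular $\beta$, true or not. Summing over those $\beta$ whose entries are all true then gives the required bound.

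Keep a set $U$ of unfinished popular tuples, initially all of them. Give each tuple on $(K\setminus B)+g$ the weight $\sum1/X(\beta)$, summed over the $\beta\in U$ whose link contains it, and omit tuples of weight zero. The armed tuples weigh at most $2|U|$. After applying the induction hypothesis with parameter $\delta/100$, we have
$$\sum_{\beta\in U}\frac{\operatorname{miss}(\beta)}{X(\beta)}\le\frac{\delta|U|}{50}.$$
So at least half of the $\beta\in U$ have $\operatorname{miss}(\beta)\le\delta X(\beta)/25$.

Now estimate each $\operatorname{miss}(\beta)$ with a fresh sample. Misses are armed, so the same degree bound applies, and the additive error is at most $E\le\delta X(\beta)/100$. Remove $\beta$ from $U$ if its estimate is at most $\delta X(\beta)/10$. This removes at least half of $U$. Every removed $\beta$ has $\operatorname{miss}(\beta)\le\delta X(\beta)/8\le\delta\deg(\beta)$. After $O(\log n)$ repetitions $U$ is empty.

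All weights passed to recursive calls lie in the permitted range. Each call makes $O(\log^2n)$ recursive calls, and itself uses $O(\log^2n)$ samples and outputs $O(\log n)$ rules. The recursion has depth less than $k$, which gives the stated counts. ∎

A *plan* is an ordering of the coordinates together with a rule $(K_g,R_g)$ for each $g$, such that all of $K_g$ precedes $g$. It covers a term if each of its rules does.

**LEMMA 3.2.** *Let $F$ be a set of terms of which exactly one, $T$, is true. Using $O(\log^{2k+1}n)$ samples, we can find polylog many plans, one of which covers $T$.*

*Proof.* For each $L\subsetneq[k]$ we find polylog many rules, each for some $g\notin L$ and with $K\subseteq L$, such that one of them covers $T$.

Start with $F'=F$. For each $g\notin L$, apply Lemma 3.1 with $\delta=1/(2k)$ to the projection of $F'$ to $L+g$, weighted by multiplicity. Then delete the covered terms from $F'$.

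Let $a$ count the terms of $F'$ that are true on $L$. Each of them except $T$ projects to a miss for some $g\notin L$. So this step replaces $a$ by at most $a/2+1$, and after $O(\log n)$ steps $a\le3$. Now for any $g\notin L$, the projection of $F'$ to $L+g$ forms a rule with $K=L$, and it covers all remaining terms.

Output all plans that can be assembled from the rules found. To see that one covers $T$, start with $L=\emptyset$. Repeatedly choose a rule found for $L$ that covers $T$, and add its coordinate $g$ to $L$. ∎

## 4 Proof of the main theorem

Fix a plan. Call the members of $K_g$ the *parents* of $g$, and let $A(g)$ consist of $g$ and all its ancestors. Handling the coordinates one at a time would take $k$ rounds. We first describe a faster schedule.

Let $I\subseteq[k]$ be closed under taking parents. A *source* of $I$ is a coordinate $a\notin I$ with $K_a\subseteq I$. For a source $a$, define $P_I(a)$ by starting from $P=\{a\}$ and repeating the following step as long as it enlarges $P$:

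$(*)$ Choose $g$ with $K_g\subseteq I\cup P$ and $(K_g+g)\cap P\ne\emptyset$, and add $K_g+g$ to $P$.

Put $I_0=\emptyset$, and let $I_{t+1}$ be the union of $I_t$ and the sets $P_{I_t}(a)$ over all sources $a$ of $I_t$. Each $I_t$ is closed under taking parents.

**LEMMA 4.1.** *Every source $a$ of $I_t$ has $|A(a)|\ge2^{t+1}-1$. Consequently $I_d=[k]$.*

*Proof.* This is clear for $t=0$. Let $t\ge1$ and $I=I_{t-1}$. Let $\Sigma$ be the set of sources of $I$ that lie in $A(a)$. It contains the earliest member of $A(a)\setminus I$. It does not contain $a$, because $\Sigma\subseteq I_t$. If $A(b)$ and $A(b')$ are disjoint for some $b,b'\in\Sigma$, then induction gives $|A(a)|\ge2(2^t-1)+1$, as required.

Suppose not. Fix $b\in\Sigma$ and put $P=P_I(b)$. For any source $b'$ of $I$, the sets $K_g+g$ with $g\in A(b')$ form a connected hypergraph on $A(b')$, and each has $K_g\subseteq I$. By $(*)$, if $P$ meets $A(b')$ then it contains $A(b')$. Hence $P$ contains $A(b)$, and therefore all of $\Sigma$.

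Now go through the other members $g$ of $A(a)\setminus I$ in order. Each has a parent outside $I$, and all such parents are already known to lie in $P$. So $g\in P$ by $(*)$. In particular $a\in P\subseteq I_t$, a contradiction.

Finally, if $I_d\ne[k]$ then $I_d$ has a source, so $k\ge2^{d+1}-1$. This contradicts the definition of $d$. ∎

**LEMMA 4.2.** *Given a plan that covers an unknown true term $T$, we can in $d$ rounds certify a set of $s\cdot\mathrm{polylog}$ elements that includes all entries of $T$.*

*Proof.* Call an element *confirmed* if this procedure has certified it and found it true. We maintain that after $t$ rounds, $s\cdot\mathrm{polylog}$ elements have been certified and all entries of $T_{I_t}$ are confirmed.

For each source $a$ of $I_t$, make a list of candidates for $T_a$. If $K_a=\emptyset$, use $R_a$. Otherwise use the $a$-entries of those tuples of $R_a$ whose entries in $K_a$ are confirmed. These tuples are armed, so each confirmed element lies in at most $D$ of them. In both cases the list has size $s\cdot\mathrm{polylog}$ and contains $T_a$.

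Next follow the steps $(*)$ that build $P_{I_t}(a)$, keeping a list of tuples on $P$ that contains $T_P$. In the step that uses $g$, take each listed $\pi$. Collect the tuples of $R_g$ that agree with $\pi$ on common coordinates and have confirmed entries in $K_g\setminus P$. If there are more than $D$, drop $\pi$. Otherwise replace $\pi$ by its extensions by these tuples.

For $\pi=T_P$, the collected tuples are all armed and share an element, so there are at most $D$ of them. They include $T_{K_g+g}$, because $K_g\setminus P\subseteq I_t$. Thus the projection of $T$ stays on the list, and the list grows by a factor of at most $D^k$ in all.

In round $t+1$, certify every element of every final list. This maintains the invariant, and Lemma 4.1 completes the proof. ∎

*Proof of Theorem 1.1.* The lower bounds are the cases $j=1,2$ of Theorem 1.2, and repetition gives the $O(n\log n)$ bound. We describe the algorithm with $d+1$ rounds. Let $s=n/(\log n)^c$, with $c$ to be chosen.

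In round 1, test every element with error probability at most $s/(200kn)$. This takes $O(n\log\log n)$ queries. Discard the terms that contain a failing element. With probability at least $0.98$, at most $s$ false elements pass, and a true term survives if there was one.

Also in round 1, draw and certify $J=\lceil\log^{2k+3}n\rceil$ independent samples with $p=1/(J\log n)$. With probability $1-o(1)$ this takes $O(n)$ queries.

We next isolate a true term, as in Valiant and Vazirani [16]. For each $i\le k\log(2n)+2$, form 50 random sets of surviving terms, keeping each term with probability $2^{-i}$. If $\tau\ge1$ true terms survive and $2\tau\le2^i<4\tau$, then each of these 50 sets contains exactly one true term with probability at least $1/8$. So with probability at least $0.99$ some set does.

Apply the procedure of Lemma 3.2 to each of the $O(\log n)$ sets. This needs no new queries, and uses fewer than $J$ samples. In the next $d$ rounds, run the procedure of Lemma 4.2 on all the resulting plans in parallel. Abandon any procedure that would exceed its stated bounds. Output 1 if and only if all entries of some term have been certified true. By the two lemmas, the output is correct with probability at least $0.97-o(1)$.

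The last $d$ rounds certify $s\cdot\mathrm{polylog}$ elements, where the polylog factor does not depend on $s$. Choose $c$ so that this number is at most $n/\log n$. These rounds then take $O(n)$ queries. ∎

## 5 The lower bound

**The formula.** Let $M_1=N_1=m$, $M_{\ell+1}=(3N_\ell)^2$ and $N_{\ell+1}=(3N_\ell)^3$. A *gadget* of level 1 is a variable. A *group* of level $\ell$ consists of $M_\ell$ gadgets of level $\ell$ on disjoint variables, and has $N_\ell$ variables in all. A gadget of level $\ell+1$ consists of two groups $(G_i)$, $(G'_i)$ of level $\ell$ and a table $z$ of $N_\ell$ new variables. Its value is
$$\bigvee_{i,i'}G_i\wedge G'_{i'}\wedge z_{h(i,i')}.$$

Here $h$ is a two-source extractor in the sense of Chor and Goldreich [5]. Writing $M=M_\ell$ and $N=N_\ell\le M^{3/2}$, we require that for all $\alpha,\alpha'\in[0,1]^M$ and $Z\subseteq[N]$,
$$\Big|\sum_{i,i'}\alpha_i\alpha'_{i'}\Big(\mathbf 1[h(i,i')\in Z]-\frac{|Z|}N\Big)\Big|\le2M^{7/4}.\tag{5.1}$$
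Such a map $h:[M]^2\to[N]$ exists. By bilinearity it is enough to check 0-1 vectors, which leaves at most $8^{M^{3/2}}$ conditions. By Hoeffding's inequality, a random map violates each with probability at most $2e^{-8M^{3/2}}$.

Let $f$ be the OR of a group of level $d$, where $m$ is largest subject to $N_d\le n$. Then $f$ is a monotone DNF of width $2^d-1\le k$. Also $N_d=\Theta(n)$ and $\log m=\Theta(\log n)$.

**The distributions.** For $b\in\{0,1\}$ we define a distribution $\mu^b$ under which a gadget has value $b$, together with a distinguished variable, the *key*. At level 1 the only variable is the key, and it equals $b$.

For a group, $P_0$ draws all gadgets independently from $\mu^0$. The distribution $P_i$ draws gadget $i$ from $\mu^1$ instead. A *planted* group is drawn from $P_i$ for a uniformly random $i$.

For a gadget of level $\ell+1$, plant its two groups independently, at $i$ and $i'$. The key is $z_{h(i,i')}$ and is set to $b$. The rest of the table is uniformly random. At every level, flipping the key turns $\mu^0$ into $\mu^1$.

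**Likelihood ratios.** A transcript includes the coins of the algorithm. When gadgets are drawn independently, the probability of a transcript is a product with one factor for each gadget. So the likelihood ratio $L_i$ of $P_i$ to $P_0$ depends only on the queries and answers in gadget $i$. Drawing two different gadgets $i,i'$ from $\mu^1$ gives the ratio $L_iL_{i'}$.

Suppose Theorem 1.2 fails for $f$. Then along some sequence $n\to\infty$, with $j=j(n)$ and $u=\log^{(j)}n>1$, the function $f$ is computed in $j+d-1$ rounds with $o(nu)$ queries. Call an algorithm on a gadget or a group *cheap* if it makes $o(u)$ times as many queries as there are variables. Each $o(1)$ bound below is uniform over algorithms with the same budget, since it applies to the worst of them. Put $\Lambda=m^{1/10}$.

**LEMMA 5.1.** *Let $\ell\le d$. If a cheap algorithm runs for $j+\ell-1$ rounds on a group of level $\ell$ planted at a random $i$, then $L_i\le\Lambda$ with probability $1-o(1)$.*

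*Proof.* Let $\kappa=(1-\varepsilon)/\varepsilon$ and $\lambda=a\log n$. Choose the constant $a>0$ so that $\kappa^a\le\sqrt2$ and $\kappa^\lambda\le\sqrt\Lambda$. Call a variable *light* if it is queried at most $\lambda$ times. Flipping a light key changes the probability of the answers by a factor of at most $\kappa^\lambda$. Hence
$$P_i[\text{the key of gadget }i\text{ is light and }L_i>\Lambda]\le\kappa^\lambda P_0[L_i>\Lambda]\le\kappa^\lambda/\Lambda=o(1).$$
So it suffices to show that the key of the planted gadget is light with probability $1-o(1)$. We use induction on $\ell$.

*Base case.* This is in substance the bound of [10] for OR. Let $u_t=\log^{(j-t+1)}n$, and let the budget be $qm$ with $q=o(u)$. Let $B_{i,t}$ be the event that $t$ is the first round by the end of which variable $i$ has been queried more than $au_t$ times. The average of $P_0[B_{i,t}]$ over $i$ is at most $q/(au_t)$.

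The event $B_{i,t}$ is determined by the transcript of the first $t-1$ rounds. So $P_i[B_{i,1}]=P_0[B_{i,1}]$, and for $t\ge2$,
$$P_i[B_{i,t}]\le\kappa^{au_{t-1}}P_0[B_{i,t}]\le\sqrt{u_t}\,P_0[B_{i,t}].$$
Since $au_j=\lambda$, the planted variable fails to be light with probability at most
$$\frac qa\Big(\frac1{u_1}+\sum_{t\ge2}u_t^{-1/2}\Big)=O(q/u)=o(1).$$

*One gadget of level $\ell+1$.* Put $t=j+\ell-1$, and consider a cheap algorithm with $t+1$ rounds on a single gadget. Let $\tau$ be its transcript after $t$ rounds. It determines the queries of all $t+1$ rounds.

Let $\nu$ be the distribution in which the two groups are planted and the whole table is uniform and independent of them. Then $\mu^b$ is $\nu$ conditioned on $z_{h(i,i')}=b$, an event of probability $1/2$. Let $\nu_0$ be like $\nu$, but with both groups drawn from $P_0$. With $L'$ denoting the ratios of the second group,
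$$\nu(\tau,z,i,i')=\nu_0(\tau,z)\,L_i(\tau)L'_{i'}(\tau)/M^2 .$$

Under $\nu$, the first $t$ rounds form a cheap randomized algorithm on either group, since the rest of the gadget can be simulated. By induction, replacing the ratios that exceed $\Lambda$ by zero removes only $o(1)$ of the mass. Apply (5.1) to the truncated ratios divided by $\Lambda$. For any set $Z$ determined by $(\tau,z)$ we get
$$\Big|\nu[h(i,i')\in Z]-\mathbb E_\nu\frac{|Z|}N\Big|\le2\Lambda^2M^{-1/4}+o(1)=o(1).\tag{5.2}$$
This has two consequences.

1. Any event $\mathcal E$ determined by $\tau$ satisfies $\mu^1[\mathcal E]=\mu^0[\mathcal E]+o(1)$. Indeed, take $Z=\{y:z_y=b\}$ when $\mathcal E$ occurs, and $Z=\emptyset$ otherwise. With high probability a $1/2+o(1)$ fraction of the table equals $b$. So (5.2) gives $\mu^b[\mathcal E]=\nu[\mathcal E]+o(1)$.
2. Under $\mu^1$, the key is light after $t+1$ rounds with probability $1-o(1)$. Indeed, take $Z$ to be the set of table entries that are not light. Then $|Z|=o(Nu/\lambda)=o(N)$, and $\mu^1\le2\nu$.

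*A group of level $\ell+1$.* Suppose the algorithm has $t+1$ rounds and a budget of $q=o(u)$ queries per variable. Call a gadget *overloaded* if it receives more than $3N\sqrt{qu}$ queries. In every run, at most a fraction $\sqrt{q/u}=o(1)$ of the gadgets are overloaded.

For each $i$, define an algorithm on a single gadget. It places that gadget in position $i$, simulates the others from $\mu^0$, and stops before any round that would overload position $i$. This algorithm is cheap, and its first $t$ rounds determine whether it stops. By (1),
$$P_i[i\text{ is overloaded}]=P_0[i\text{ is overloaded}]+o(1),$$
and the average of the right side over $i$ is $o(1)$. By (2), the probability that gadget $i$ is not overloaded and yet its key is not light is also $o(1)$. ∎

*Proof of Theorem 1.2.* Apply Lemma 5.1 with $\ell=d$ to the supposed algorithm. Let $Y$ be the average over $i$ of $L_i\mathbf 1[L_i\le\Lambda]$. The lemma says that $\mathbb E_{P_0}Y=1-o(1)$. For $i\ne i'$ the product $L_iL_{i'}$ is a likelihood ratio, so its mean under $P_0$ is 1. Hence $\mathbb E_{P_0}Y^2\le1+\Lambda/M_d$, and therefore $\mathbb E_{P_0}|Y-1|=o(1)$.

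The likelihood ratio of the planted distribution to $P_0$ is at least $Y$ and has mean 1. So the two distributions of transcripts have total variation distance $o(1)$. But $f=0$ under $P_0$ and $f=1$ on a planted group, a contradiction. ∎

**REMARK 5.1.** *The proof shows that the error probability is at least $1/2-o(1)$. By Markov's inequality, Theorem 1.2 therefore also holds when the number of queries is averaged over the noise, as in [10].*

## 6 Algorithms with many rounds

In this section terms are sets of literals, and we may assume $k\le n$. For $1\le\ell\le j$ put
$$u_\ell=\log^{(j-\ell+1)}n,\qquad t_\ell=\lceil4u_\ell+2\log k\rceil+20 .$$
Then $u_\ell\ge\ell$ and $t_{\ell+1}\le16k\,2^{u_\ell}$, so
$$2^{-t_\ell}\,t_{\ell+1}\le2^{-16}\,8^{-\ell}/k.\tag{6.1}$$
*Test $\ell$* of a literal has strength $t_\ell$. Think of the outcomes of all tests as drawn in advance. Let $Z_\ell$ be the set of false literals that would pass test $\ell$, so that $\mathbb E|Z_\ell|\le2n\,2^{-t_\ell}$.

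*Proof of Theorem 1.3 for general $k$.* We choose the tests by the primal-dual method for hitting sets of Bar-Yehuda and Even [2], carrying the dual values from one round to the next as tokens.

In round 1 every literal takes test 1. A literal is at *stage $\ell$* if it has passed tests $1,\dots,\ell$ and taken no others. It is *full* if $\ell<j$ and it holds $t_{\ell+1}$ tokens. A term is *live* if none of its literals has failed a test. After each round do the following.

1. If no term is live, output 0.
2. While some live term has no full literal, give a token to each literal of one such term. If this has been done more than $n/k$ times since the start, output 1.
3. In the next round, every full literal gives up its tokens and takes its next test.

Round 1 makes $O(nt_1)$ queries. The later rounds make $O(1)$ queries per token, so $O(n)$ in all. In each later round, every term that stays live has a literal that advances by one stage. So after $1+k(j-1)$ rounds all literals of live terms are at stage $j$, and the algorithm stops.

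If the formula is true, a fixed true term stays live with probability at least $1-k\sum_\ell2^{-t_\ell}>0.99$, and then the output is 1.

Suppose the formula is false. By (6.1) and Markov's inequality, with probability at least $0.98$ we have $Z_j=\emptyset$ and $\sum_{\ell<j}|Z_\ell|t_{\ell+1}\le n/k$. Each iteration of step 2 gives a token to a false literal. If that literal is at stage $\ell$, it lies in $Z_\ell$ and receives at most $t_{\ell+1}$ tokens at that stage. So there are at most $n/k$ iterations, and the output is 0. ∎

For $k=2$ we can advance both literals of a term at once.

**LEMMA 6.1.** *Let $G$ be a family of terms of size at most 2, involving at most $s$ false literals. Suppose each literal has an independent spare test of strength 2 whose outcome has not been looked at. Given $s$ and an integer $C\ge1$, we can find, with no further queries, a set $S$ of literals with $\mathbb E|S|=O(C(s+1))$ and the following property. If $G$ has a true term, then $S$ contains one with probability at least $1-3^{-C}$.*

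*Proof.* Greedily choose up to $s+1$ disjoint terms, and let $W$ be their union. If there are $s+1$ of them, one is true, and we take $S=W$. Otherwise $W$ meets every term.

Start with $S=W$ and give each $v\in W$ a turn. During its turn, repeatedly choose a term $\{v,w\}$ with $w\notin S$, add $w$ to $S$, and look at the spare test of $w$. The turn ends when no such term is left. It ends *early* if its passes come to outnumber its failures by $C$.

Let $X$ be the total number of tests looked at, and $\Phi$ the number of failures among them. Then $X\le2\Phi+C|W|$ and $\mathbb E\Phi\le s+\mathbb EX/4$. So $\mathbb EX\le4s+2C|W|$.

Fix a true term and a literal $v\in W$ in it. The set $S$ contains a true term unless the turn of $v$ ends early having added only false literals. For that to happen, a walk that steps up with probability at most $1/4$, and down otherwise, must reach height $C$. This has probability at most $3^{-C}$. ∎

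*Proof of Theorem 1.3 for $k=2$.* Let $V_1$ be the set of all literals. In round $\ell$, every literal of $V_\ell$ takes test $\ell$ and a spare test. Let $G_\ell$ consist of the terms inside $V_\ell$ whose literals passed test $\ell$. If $\ell<j$, obtain $V_{\ell+1}$ by applying Lemma 6.1 to $G_\ell$ with $s_\ell=\lfloor2^{\ell+6}n\,2^{-t_\ell}\rfloor$ and $C=\ell+3$. Output 1 if and only if $G_j\neq\emptyset$.

Declare the run a failure if some $G_\ell$ with $\ell<j$ involves more than $s_\ell$ false literals. This has probability at most $\sum_\ell2^{-\ell-5}\le1/32$. Apart from this, a true formula loses all its true terms with probability at most $\sum_\ell(3^{-\ell-3}+2\cdot2^{-t_\ell})<1/50$. A false formula is accepted only if $Z_j\ne\emptyset$, which has probability below $1/100$.

By (6.1), the expected number of queries made after round 1 and before any failure is
$$O\Big(\sum_{\ell<j}(\ell+3)(s_\ell+1)t_{\ell+1}\Big)=O(n).$$
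Cutting the run off at 20 times this bound adds at most $1/20$ to the error probability. ∎

## 7 Further Work

We conjecture that Theorem 1.2 is tight, that is, $Q_k(n,j+d-1)=\Theta(n\log^{(j)}n)$ for every fixed $k$. We have proved this when $j\le2$ and when $k\le2$. The first open case is four rounds for 3-DNFs, where the answer lies between $n\log\log\log n$ and $n\log\log n$. The obstacle is that the covering lemma loses factors polylogarithmic in $n$, and we pay for them with the $n\log\log n$ queries of the first round.

Theorems 1.1 and 1.2 concern fixed $k$. We do not know how many rounds are needed to attain $O(n\log k)$ queries when $k$ grows with $n$. In particular, can the factor $k$ in the round bound of Theorem 1.3 be replaced by $O(\log k)$?
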